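# Control Invariance of Forward Reachable Tubes with Nonsmooth Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inevitable forward reachable tube (FRT) of an initial set consists of the states that cannot be reached without first visiting that set. Choi et al. proved that the FRT is robustly control invariant when its boundary is $C^1$. We study how much of this hypothesis is needed. First, we replace it by a one-sided condition on normal vectors that allows re-entrant corners. For connected tubes, no weaker condition on the shape suffices for all dynamics. Next, for initial sets with $C^1$ boundary, we give a necessary and sufficient condition for invariance that involves only the convex corners of the tube. It holds in every differential game whose tube is piecewise smooth, and for arbitrary tubes in planar games whose Hamiltonian satisfies a sign condition. For such initial sets and $C^1$ disturbance-free systems with unique Pontryagin multipliers, we also prove a converse: the tube is invariant if and only if its boundary is $C^1$ away from the initial set and the equilibria. Finally, for disturbance-free systems with smooth full-dimensional velocity sets and a large discount factor, we determine when the FRT value function is a viscosity control barrier function.

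## 1 Introduction

A safety controller needs a set in which the state can be kept indefinitely. Control barrier functions (CBFs) describe such control invariant sets by a scalar inequality [2], and reachability analysis is a systematic way of finding them. Most constructions work backward from a failure region.

Choi et al. [1] instead start from an initial set and form its inevitable forward reachable tube (FRT), extending Mitchell's minimal tube [12]. Their main invariance theorem [1, Theorem 1] says that an FRT with $C^1$ boundary is robustly control invariant. They also show that the FRT lies in every robustly control invariant set with $C^1$ boundary that contains the initial set [1, Theorem 2].

The hypothesis of the invariance theorem concerns the tube, which is the unknown of the problem and is often nonsmooth. The examples in [1] include nonsmooth tubes that are invariant and one that is not, and the role of differentiability is raised there as a question for further study. Recent work admits nonsmooth CBFs [10, 11], but does not determine when an FRT is invariant. For instance, the construction in [10] tests every nondifferentiable boundary point separately.

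This article makes three contributions, summarized in Table 1.

1. **Optimal shape conditions.** We replace differentiability in both theorems of [1] by one-sided conditions on normals. Every connected open set that violates the first condition is a non-invariant FRT of a ball in some game. The second condition is optimal in a similar sense.
2. **An exact criterion for games.** For piecewise smooth tubes in any game, and for all tubes in a class of planar games, invariance is decided at the convex corners alone.
3. **A converse for control systems.** When multipliers are unique, invariance forces the boundary to be $C^1$ away from the initial set and the equilibria. No regularity of the tube is assumed, and the system may be underactuated.

**Table 1.** Invariance results for the FRT. In the last three rows the initial set has $C^1$ boundary.

| Result | Dynamics | Assumed of the tube | Conclusion |
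|---|---|---|---|
| [1, Theorem 1] | any game | $C^1$ boundary | invariant |
| Theorem 1 | any game | Condition 1 | invariant; optimal for connected tubes |
| Theorem 3(A) | any game | piecewise smooth | exact test at convex corners |
| Theorem 3(B) | planar, Condition 4 | nothing | exact test at convex corners |
| Theorem 4 | $C^1$, no disturbance, Condition 5 | nothing | invariant iff $C^1$ away from the initial set and equilibria |

Section 2 collects background, and Section 3 states the invariance results. Section 4 applies them to the discounted value function. Section 5 compares them with earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

*Notation.* A *$C^1$ domain* is an open set that, near each boundary point, is the region on one side of a $C^1$ graph. For a closed set $A$ and $x\in A$, $T_A(x)$ is the Bouligand tangent cone. We use three normal cones.

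- The proximal cone $N^P_A(x)$ consists of the $\nu$ with $\operatorname{dist}(x+r\nu,A)=r|\nu|$ for some $r>0$.
- The regular cone $N^R_A(x)$ is the polar of $T_A(x)$, and is convex.
- The limiting cone $N^L_A(x)$ consists of the limits of proximal normals at points tending to $x$.

One has $N^P_A\subset N^R_A\subset N^L_A$, and $N^L_A(x)\ne\{0\}$ for $x\in\partial A$ [13, Chapter 6].

## 2 Background

### 2.1 Control Invariance

Consider the system
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\ n\ge2,\quad u\in U,\ d\in D. \tag{1}$$

**Assumption 1.** The sets $U,D$ are nonempty and compact. The map $f$ is continuous, and $L$-Lipschitz in $x$ uniformly in $(u,d)$.

We call such a system a *game*. The disturbance uses non-anticipative strategies, and the Hamiltonian is
$$H(x,p)=\max_{u\in U}\min_{d\in D}\;p\cdot f(x,u,d).$$

**Definition 1.** A closed set $A$ is *robustly control invariant* if, for every initial state in $A$, every disturbance strategy and all $\varepsilon,T>0$, some control keeps the state within $\varepsilon$ of $A$ on $[0,T]$. It is *backward invariant* if it is robustly control invariant for $-f$.

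### 2.2 Forward Reachability

**Definition 2.** Let $C$ be a nonempty open set. A state $x$ belongs to $\mathrm{FRT}(C)$ if there are a disturbance strategy and $\varepsilon,T>0$ with the following property. For every control, the solution of the reversed dynamics $-f$ from $x$ is at distance more than $\varepsilon$ from $C^c$ at some time in $[0,T]$.

The definition in [1] omits the margin $\varepsilon$. The proofs there rely on Lemma 1(ii) below, and the margin makes that statement exact. Throughout, we write
$$\Omega=\mathrm{FRT}(C),\qquad K=\Omega^c,\qquad S=\overline\Omega .$$
Invariance of the tube means invariance of $S$.

**Lemma 1** (Cardaliaguet [5]).

(i) A closed set $A$ is robustly control invariant if and only if $H(x,-\nu)\ge0$ for all $x\in A$ and $\nu\in N^P_A(x)$. Hence it is backward invariant if and only if $H(x,p)\ge0$ for all $x\in A$ and $p\in N^P_A(x)$.

(ii) $K$ is the largest closed backward invariant subset of $C^c$.

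By continuity, both inequalities extend to limiting normals. We call $x\in S$ a *leak point* if $H(x,-\nu)<0$ for some $\nu\in N^P_S(x)$. Leak points lie in $\partial S\subset\partial\Omega$, and the tube is invariant exactly when there are none.

## 3 Forward Reachability Analysis without Differentiability

### 3.1 Optimal Shape Conditions

Lemma 1 gives an inequality on the normals of $K$, whereas invariance requires one on the normals of $S$. The following condition connects them. It makes sense for any open set $\Omega$ with complement $K$ and closure $S$.

**Condition 1.** $-N^P_S(x)\subset N^L_K(x)$ for every $x\in\partial S$.

**Theorem 1.**

(i) If $\Omega=\mathrm{FRT}(C)$ satisfies Condition 1, then $S$ is robustly control invariant.

(ii) Let $\Omega$ be any connected open set that violates Condition 1. There is a game with bounded $f$ in which $\mathrm{FRT}(B)=\Omega$ for every open ball $B\subset\Omega$, and $\overline\Omega$ is not robustly control invariant.

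*Proof.* See Appendix 7.1. ∎

The FRT need not lie in every invariant set containing $C$ [1, Section 3.3]. The mirror image of Condition 1 identifies the sets for which it must.

**Condition 2.** The set $A$ is closed and, with $A'=(\operatorname{Int}A)^c$, one has $-N^P_{A'}(x)\subset N^L_A(x)$ for every $x\in\partial A$.

**Theorem 2.**

(i) If $A\supset C$ is robustly control invariant and satisfies Condition 2, then $\mathrm{FRT}(C)\subset\operatorname{Int}A$.

(ii) If a closed set $A$ violates Condition 2, there is a game in which $A$ is robustly control invariant and $\mathrm{FRT}(\operatorname{Int}A)\not\subset A$.

*Proof.* See Appendix 7.1. ∎

Both conditions have a simple sufficient test.

**Lemma 2.** If $x\in\partial S$ and $N^R_K(x)\neq\{0\}$, then the inclusion in Condition 1 holds at $x$, so $x$ is not a leak point. Likewise, the inclusion in Condition 2 holds wherever $N^R_A(x)\ne\{0\}$.

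*Proof.* Let $0\ne\nu\in N^P_S(x)$. Then $K$ contains an open ball with center $x+r\nu$ and radius $r|\nu|$, so $T_K(x)\supset\{w:\nu\cdot w\ge0\}$. Every nonzero element of $N^R_K(x)$ is therefore a positive multiple of $-\nu$. The second statement follows on replacing $(S,K)$ by $(A',A)$. ∎

Thus Condition 1 holds for locally finite unions of $C^1$ domains and for complements of closed convex sets. Condition 2 holds for closures of $C^1$ domains and for all closed convex sets. In particular, Theorems 1 and 2 contain the two theorems of [1]. They also give results whose hypotheses involve only the data.

**Corollary 1.** Let $f(x,u,d)=Mx+g(u,d)$ for a matrix $M$, and let $C^c$ be compact and convex. Then $S$ is robustly control invariant.

*Proof.* Let $p$ be normal to the compact set $\operatorname{co}K$ at $x=\sum\lambda_ix_i$, where $x_i\in K$, $\lambda_i>0$ and $\sum\lambda_i=1$. Each $x_i$ maximizes $y\mapsto p\cdot y$ over $K$, so $p\in N^P_K(x_i)$. Since $H$ is affine in $x$, we get $H(x,p)=\sum\lambda_iH(x_i,p)\ge0$. Lemma 1 now gives $K=\operatorname{co}K$, and Theorem 1 applies. ∎

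### 3.2 Convex Corners in Games

We now fix the game and ask for a necessary and sufficient condition.

**Definition 3.** A point $x\in S$ is a *convex corner* if $N^R_S(x)$ contains two linearly independent vectors.

Equivalently, $T_S(x)$ lies in a wedge of opening less than $\pi$. Re-entrant corners are not convex corners.

Suppose that $C$ is a $C^1$ domain. Since $\overline C\subset S$, no point of $\overline C$ is a convex corner. Since $K\subset C^c$, Lemma 2 shows that no point of $\overline C$ is a leak point.

**Condition 3** (Piecewise smooth tube). There are countably many $C^2$ submanifolds $M_j\subset S$ of dimension at most $n-2$ such that $N^R_K(x)\ne\{0\}$ for all $x\in\partial S\setminus\bigcup_jM_j$.

It is enough that $\Omega$ be a $C^1$ domain near each such $x$. By stratification, every semialgebraic or subanalytic tube satisfies Condition 3. The next condition involves only the dynamics.

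**Condition 4** (Planar sign condition). The dimension is $n=2$. For $x\notin\overline C$, each component of $\{p:|p|=1,\ H(x,p)<0\}$ is an arc of length less than $\pi$, and both of its endpoints are limits of unit vectors at which $H(x,\cdot)>0$.

**Theorem 3.** Let $C$ be a $C^1$ domain, and assume either (A) Condition 3 or (B) Condition 4. Then $S$ is robustly control invariant if and only if
$$H(x,-\nu)=0\quad\text{for every convex corner }x\text{ and every }\nu\in N^R_S(x). \tag{2}$$
Suppose in addition that, for each $x\notin\overline C$, $H(x,\cdot)$ does not vanish identically on any two-dimensional convex cone. Then $S$ is robustly control invariant if and only if it has no convex corner.

*Proof.* See Appendix 7.2. ∎

**Remark 1.** Some hypothesis such as (A) or (B) is needed. In $\mathbb R^3$, let $K$ be the union of $\{x_3\ge0\}$ and the segments from $2^k(j,-1)$ to $2^{k+1}(\lfloor j/2\rfloor,-1)$, for $k\in\mathbb Z$ and $j\in\mathbb Z^2$. These segments form a locally finite family in $\{x_3<0\}$. Hence $\Omega=K^c$ is open and connected, and $S=\{x_3\le0\}$ has no convex corner.

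At each point of $K\cap S$, the set $K$ has a unit tangent vector $w$ with $w_3\le-1/\sqrt3$. So $(0,0,-1)$ is never a limiting normal of $K$, and Condition 1 fails. By Theorem 1(ii), $\Omega$ is a non-invariant FRT of a ball.

### 3.3 A Converse for Control Systems

**Assumption 2.** The system is $\dot x=f(x,u)$, and $\partial f/\partial x$ exists and is continuous on $\mathbb R^n\times U$.

For a measure $\mu$ on $U$, write $f(x,\mu)=\int f(x,u)\,d\mu(u)$. An *arc* is a solution of $\dot x=f(x,\mu_t)$ on a compact interval of positive length, together with its relaxed control, a measurable family $\mu_t$ of probability measures. For control-affine systems with convex $U$, ordinary controls suffice.

**Definition 4.** A *null multiplier* of an arc is a nonzero solution of $\dot p=-\partial_xf(x(t),\mu_t)^\top p$ such that
$$p(t)\cdot\dot x(t)=H(x(t),p(t))=0\quad\text{for a.e. }t.$$

**Condition 5** (Unique multipliers on an open set $O$). Any two null multipliers of an arc in $O$ are positive multiples of each other.

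Let $E=\{x:0\in\operatorname{co}f(x,U)\}$ be the closed set of equilibria.

**Theorem 4.** Let Assumption 2 hold, let $C$ be a $C^1$ domain, and let Condition 5 hold on $O=\mathbb R^n\setminus(\overline C\cup E)$. The following are equivalent.

(a) $S$ is control invariant.

(b) $S$ has no convex corner in $O$.

(c) $\Omega$ is a $C^1$ domain near every point of $\partial\Omega\cap O$.

Whether or not these hold, every leak point is a convex corner, and the leak points lie in countably many Lipschitz graphs of dimension $n-2$.

*Proof.* See Appendix 7.3. ∎

**Proposition 1.** Under Assumption 2, Condition 5 holds on this set $O$ in each of the following cases.

(i) For all $x\in O$, the set $\operatorname{co}f(x,U)$ has nonempty interior and $C^1$ boundary.

(ii) $n=2$ and, for all $x\in O$, the set $f(x,U)$ is not contained in a line through the origin.

(iii) The system is the point mass $\dot y=v$, $\dot v=u$, with $y,v,u\in\mathbb R^m$ and $|u|\le1$.

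*Proof.* See Appendix 7.4. ∎

By Lemma 1, the tube and its invariance depend on the dynamics only through $H$. Theorem 4 therefore also covers the point mass with a matched disturbance, $\dot v=u+d$ with $|d|\le\delta<1$.

### 3.4 Example: Double Integrator

Let $\dot y=v+d$ and $\dot v=u$, with scalar inputs $|u|\le1$ and $|d|\le\delta$.

(a) Take $\delta=0$ and $C^c=[-1,1]^2$. Braking in reversed time gives
$$K=\{(y,v)\in[-1,1]^2:\ \big|y-v|v|/2\big|\le1\}.$$
The boundary has corners, so [1, Theorem 1] does not apply. The tube is invariant by Corollary 1.

(b) Take $\delta=0$ and any $C^1$ domain $C$. By Theorem 4, the tube is invariant exactly when it is a $C^1$ domain outside $\overline C\cup\{v=0\}$. It has at most countably many leak points.

(c) Take $\delta>0$. The Hamiltonian $H=p_1v-\delta|p_1|+|p_2|$ is neither convex nor concave in $p$. On the half-plane $\pm p_1>0$ it has the sign of $|p_2|-(\delta\mp v)|p_1|$. So Condition 4 holds, and $H(x,\cdot)$ has finitely many unit zeros. For every $C^1$ domain $C$, Theorem 3 shows that the tube is robustly control invariant if and only if it has no convex corner.

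## 4 FRT Value Function and Viscosity CBFs

For a disturbance-free system and a bounded function $h$, the discounted value function of [1] is
$$V_\gamma(x)=\inf_{u(\cdot)}\ \sup_{t\le0}\ e^{\gamma t}h(x(t)),\qquad x(0)=x.$$
It satisfies $V_\gamma\ge\max\{0,h\}$. If $h$ is Lipschitz and $\gamma>L$, then $V_\gamma$ is Lipschitz by Gronwall's inequality. It is shown in [1] that $V_\gamma$ is a CBF if it is $C^1$ on the tube.

Hirsch, Fisac and Herbert [11] introduced a weaker notion. A continuous function $V$ is a *viscosity CBF with rate $\gamma$* if
$$H(x,\nabla\varphi(x))+\gamma V(x)\ge0 \tag{3}$$
whenever $V(x)>0$, $\varphi\in C^1$, and $V-\varphi$ has a local maximum at $x$. For the systems below, this notion lets $V_\gamma$ be nonsmooth only where it equals $0$ or $h$.

**Theorem 5.** Let Assumption 2 hold, and let every $\operatorname{co}f(x,U)$ have nonempty interior and $C^1$ boundary. Let $h$ be bounded, Lipschitz and $C^1$, and let $\gamma>L$. Then $V_\gamma$ is a viscosity CBF with rate $\gamma$ if and only if it is $C^1$ on $G=\{V_\gamma>\max\{0,h\}\}$.

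*Proof.* See Appendix 7.5. ∎

## 5 Discussion

The idea of passing from backward invariance of $K$ to forward invariance of $S$ is taken from [1]. Clarke, Ledyaev and Stern [8] studied the relation between normals to a set and normals to its complement, with applications to invariance. Parts (i) of Theorems 1 and 2 follow quickly from Cardaliaguet's criterion once the conditions are formulated. Parts (ii) show that these are the right conditions.

The inequality (6) below, which gives necessity in Theorem 3, is the known semipermeability of the boundary of a victory domain [6]. Leaking corners are also familiar in differential games; see [10]. The new part of Theorem 3 is sufficiency. No singularity other than a convex corner has to be tested, and in case (B) the boundary need not be assumed piecewise smooth.

Theorem 4 is related to the principle of Barron, Cannarsa, Jensen and Sinestrari [3] that, under convexity hypotheses, solutions of a Hamilton–Jacobi equation in both time directions are regular. It is also related to Cardaliaguet's regularity theory for semipermeable surfaces [7], and to the differentiability of value functions along optimal trajectories [4]. For smooth full-dimensional velocity sets, our result is close to these. Condition 5 is imposed along arcs instead of pointwise, and this is what admits the point mass, whose velocity sets have dimension $n/2$. The maximum principle on barriers is known [7, 9], and we use the standard endpoint-map argument behind it.

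## 6 Conclusions

Differentiability in the invariance theorem of [1] can be replaced by Condition 1, and no weaker shape condition works for connected tubes in all games. In the settings of Theorems 3 and 4, convex corners decide invariance. In the setting of Theorem 4, differentiability away from the initial set and the equilibria is also necessary.

We have not obtained a corner criterion for arbitrary tubes of nonconvex games in dimension $n\ge3$, or of control systems in those dimensions that violate Condition 5. Remark 1 shows that, for games, such a criterion needs an assumption on the dynamics.

## 7 Appendix

### 7.1 Proofs of Theorems 1 and 2

*Theorem 1(i).* Let $x\in\partial S$ and $\nu\in N^P_S(x)$. Then $-\nu\in N^L_K(x)$, so $H(x,-\nu)\ge0$ because $K$ is backward invariant. Apply Lemma 1(i).

*Theorem 2(i).* If $0\neq p\in N^P_{A'}(x)$, then $x\in\partial A$ and $-p\in N^L_A(x)$, so $H(x,p)\ge0$. Thus $A'$ is backward invariant. It is disjoint from the open set $C\subset A$, so $A'\subset K$.

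For parts (ii), fix a point $x_0$, a unit vector $q$, a number $\delta\in(0,1)$ and a bounded Lipschitz function $b\ge0$. Put $\psi(x)=\max\{0,\delta-|x-x_0|\}$ and consider
$$\dot x=s\,\psi(x)\big((1-\delta)u-q\big)+b(x)e. \tag{4}$$
The control satisfies $|u|\le1$. The disturbance $(s,e)$ satisfies $s\in[0,1]$ and $|e|\le1$. The Hamiltonian is
$$H(x,p)=\psi(x)\min\{0,\ (1-\delta)|p|-p\cdot q\}-b(x)|p|. \tag{5}$$

*Theorem 1(ii).* Choose $x_0\in\partial S$ and a unit vector $q$ with $-q\in N^P_S(x_0)$ and $q\notin N^L_K(x_0)$. For small $\delta$,
$$p\cdot q\le(1-\delta)|p|\qquad\text{whenever }y\in K,\ |y-x_0|<\delta,\ p\in N^P_K(y).$$
Take $b=\min\{1,\operatorname{dist}(\cdot,K)\}$. By (5), $H$ vanishes on all proximal normals of $K$. So $K$ is backward invariant, and $\mathrm{FRT}(B)\subset\Omega$ for every open ball $B\subset\Omega$.

Suppose that this inclusion is strict. Since $\Omega$ is connected, the nonempty open set $\mathrm{FRT}(B)$ has a boundary point in $\Omega$. Its complement then has a nonzero proximal normal $p$ at some $y\in\Omega$. But $H(y,p)\le-b(y)|p|<0$, contradicting Lemma 1. Hence $\mathrm{FRT}(B)=\Omega$. Finally, $H(x_0,q)=-\delta^2$, so $x_0$ is a leak point.

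*Theorem 2(ii).* Choose $x_0\in\partial A$ and a unit $q\in N^P_{A'}(x_0)$ with $-q\notin N^L_A(x_0)$. In particular, $\operatorname{Int}A\neq\emptyset$. Use (4) with $b=0$. As above, for small $\delta$ we have $H(y,-\nu)=0$ for all $y\in A$ and $\nu\in N^P_A(y)$. So $A$ is robustly control invariant.

Let $C=\operatorname{Int}A$, so that $K\subset A'$. If $x_0\in K$, then $q\in N^P_K(x_0)$, which is impossible because $H(x_0,q)<0$. Thus the open set $\Omega$ contains $x_0\in\partial A$, and $\Omega\not\subset A$. ∎

### 7.2 Proof of Theorem 3

We use the maximality of $K$ as in Perron's method.

**Lemma 3.** Let $\Delta$ be closed and disjoint from $C$. If $H(y,p)\ge0$ for all $y\in\Delta\cap\Omega$ and $p\in N^P_\Delta(y)$, then $\Delta\subset K$.

*Proof.* A proximal normal to $K\cup\Delta$ at $y$ is a proximal normal to $K$ if $y\in K$, and to $\Delta$ otherwise. So $K\cup\Delta$ is backward invariant, and Lemma 1(ii) applies. ∎

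**Necessity.** We first show that
$$H(x,-\nu)\le0\qquad\text{for }x\in S\setminus\overline C,\ \nu\in N^L_S(x). \tag{6}$$
It suffices to treat a unit proximal normal. Choose $r$ so small that the closed ball with center $x+r\nu$ and radius $r$ misses $\overline C$ and meets $S$ only at $x$. Let $\Delta_\eta$ be the concentric closed ball of radius $r+\eta$.

As $\eta\downarrow0$, the set $\Delta_\eta\cap S$ shrinks to $\{x\}$, and the unit normals of $\Delta_\eta$ at points of this set tend to $-\nu$. If $H(x,-\nu)>0$, Lemma 3 gives $\Delta_\eta\subset K$ for small $\eta$. Then $x\in\operatorname{Int}K=S^c$, a contradiction.

If $S$ is invariant, Lemma 1 and (6) give (2), since convex corners lie outside $\overline C$. At a convex corner, $-N^R_S(x)$ contains a two-dimensional convex cone. The last assertion of the theorem therefore follows from the first.

**Sufficiency in case (A).** Assume (2), so that no leak point is a convex corner. Suppose that $x_0$ is a leak point, with proximal normal $\nu$ and $H(x_0,-\nu)<0$. For small $r$, the point $c_0=x_0+r\nu$ has $x_0$ as its unique nearest point in $S$.

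Let $c$ range over a small ball $B$ about $c_0$. Every nearest point $y\in S$ to $c$ is close to $x_0$, so $H(y,y-c)<0$. Thus $y$ is a leak point, and by Lemma 2 it lies in some $M_j$. Consequently $B$ is covered by the images under $(y,w)\mapsto y+w$ of the sets
$$Z_j=\{(y,w):\ y\in M_j,\ w\in N^P_S(y),\ H(y,-w)<0\}.$$

Since $M_j\subset S$, the set $Z_j$ lies in the normal bundle of $M_j$, which is a $C^1$ manifold of dimension $n$. It is Borel, because $w\in N^P_S(y)$ means that $\operatorname{dist}(y+w/k,S)=|w|/k$ for some integer $k\geq1$.

Each fiber of $Z_j$ lies in a line, as leak points are not convex corners. The fibers of the bundle have dimension at least two. By Fubini's theorem $Z_j$ is a null set, and so is its image under the $C^1$ map $(y,w)\mapsto y+w$. Countably many null sets cannot cover $B$. Hence there is no leak point.

**Sufficiency in case (B).** It is enough to show that every leak point is a convex corner, since (2) then excludes leak points. Translate so that the leak point is $0\notin\overline C$. Let $q$ be a unit vector with $-q\in N^P_S(0)$ and $H(0,q)<0$.

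Let $p_1,p_2$ be the endpoints of the arc in Condition 4 that contains $q$. They are independent, and $q$ is a combination of them with positive coefficients. For $(a,b)$ near $(p_1,p_2)$, put
$$I(a,b)=\{w:\ q\cdot w=1,\ a\cdot w\ge0,\ b\cdot w\ge0\}.$$
This is a nondegenerate segment that depends continuously on $(a,b)$. Write $I(p_1,p_2)=[v_1,v_2]$, where $p_i\cdot v_i=0$. Then $p_2\cdot v_1>0$ and $p_1\cdot v_2>0$.

*Step 1: filling a triangle.* Suppose that $q\cdot w=1$, $r_k\downarrow0$ and $\operatorname{dist}(r_kw,K)=o(r_k)$. We claim that every $z$ with
$$p_1\cdot z<p_1\cdot w,\qquad p_2\cdot z<p_2\cdot w$$
has an open neighborhood $Z$ such that $r_kZ\subset K$ for large $k$.

By Condition 4, we can choose $(a,b)$ near $(p_1,p_2)$ with $H(0,a)>0$, $H(0,b)>0$, $a\cdot z<a\cdot w$ and $b\cdot z<b\cdot w$. Fix $R>|z|$ and points $y_k=r_kw+o(r_k)$ of $K$. Consider the triangle
$$\Delta_k=\{y:\ a\cdot(y-y_k)\le0,\ \ b\cdot(y-y_k)\le0,\ \ q\cdot y\ge-Rr_k\}.$$
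It lies within $O(r_k)$ of the origin, so it misses $C$ for large $k$.

The vertex $y_k$ is in $K$. For large $k$ the opposite side is also in $K$, because it lies in the ball that touches $S$ at $0$ from the direction $-q$. At all other boundary points the unit normal is $a$ or $b$, and $H>0$ there for large $k$. Lemma 3 gives $\Delta_k\subset K$. For a small neighborhood $Z$ of $z$ and large $k$ we have $r_kZ\subset\Delta_k$, which proves the claim.

If $w$ lies in the open segment $(v_1,v_2)$, the choice $z=0$ is allowed and would give $0\in\operatorname{Int}K$. Hence
$$T_K(0)\cap(v_1,v_2)=\emptyset. \tag{7}$$

*Step 2: one endpoint is tangent at all scales.* Now take $a,b$ inside the open arc, close to $p_1,p_2$, and put $J=I(a,b)\supset[v_1,v_2]$. For $y$ near $0$, $H(y,\cdot)$ is negative on the closed arc from $a$ to $b$. A nonzero $p\in N^P_K(y)$ therefore lies outside the cone spanned by $a$ and $b$. By duality, $p\cdot w<0$ for some $w\in J$.

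Let $\chi\ge0$ be a Lipschitz cutoff supported in this neighborhood and equal to $1$ near $0$. By Lemma 1(i), $K$ is control invariant for $\dot y=\chi(y)w$, $w\in J$. Since $J$ is compact and convex, a limit of approximate trajectories gives a trajectory $y(t)\in K$ with $y(0)=0$. For small $t>0$ we have $y(t)/t\in J$.

The cluster set of $y(t)/t$ as $t\downarrow0$ is connected and lies in $T_K(0)$. By (7), it lies in one of the two components of $J\setminus(v_1,v_2)$. These components shrink to $v_1$ and $v_2$ as $(a,b)\to(p_1,p_2)$. The same side occurs along some sequence of pairs $(a,b)$ with this limit, say the side of $v_1$. It follows that
$$\operatorname{dist}(tv_1,K)=o(t)\qquad\text{as }t\downarrow0. \tag{8}$$

*Step 3: a second normal.* Let $p_1\cdot z<0$. After multiplying $z$ by a small positive number, we also have $p_2\cdot z<p_2\cdot v_1$. By (8), Step 1 applies with $w=v_1$ and every sequence $r_k\downarrow0$. An open subset of $K$ misses $S$, so $z\notin T_S(0)$.

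Thus $-p_1\in N^R_S(0)$. This vector is independent of $-q$, so $0$ is a convex corner. ∎

### 7.3 Proof of Theorem 4

On a compact interval, relaxed controls are weak-* sequentially compact, ordinary controls are dense among them, and trajectories depend continuously on them [14]. Hence a closed set is control invariant exactly when each of its points starts a relaxed trajectory that stays in it. Likewise, $K$ is the set of endpoints of relaxed trajectories on $(-\infty,0]$ that avoid $C$. This gives three properties.

- **(P1)** Every point of $K$ is the endpoint of arcs in $K$ of any duration.
- **(P2)** An arc that starts in $K$ and avoids $C$ ends in $K$.
- **(P3)** An arc that ends in $S$ and avoids $\overline C$ starts in $S$.

For (P3), apply (P2) to nearby arcs that have the same control and end in $\Omega$.

**Lemma 4.** Let Assumption 2 hold, and let Condition 5 hold on an open set $O$ disjoint from $C$. Let $x\in\partial\Omega\cap O$.

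(i) Every $p\in N^L_K(x)$ satisfies $H(x,p)=0$ and $-p\in N^R_S(x)$.

(ii) If $S$ is control invariant, then $\Omega$ is a $C^1$ domain near $x$.

*Proof.* Since $f$ is locally bounded, we can fix $\tau>0$ so small that all trajectories below stay in $O$.

*Step 1: limiting normals are multipliers.* Let $p\neq0$, and take $x_k\to x$ and $p_k\in N^P_K(x_k)$ with $p_k\to p$. By (P1), there is an arc $x_k(\cdot)$ in $K$ on $[-\tau,0]$ ending at $x_k$. Let $p_k(\cdot)$ solve its adjoint equation with $p_k(0)=p_k$.

The flow of its control from time $t$ to time $0$ is a $C^1$ diffeomorphism. By (P2), it maps the points of $K$ near $x_k(t)$ into $K$. Therefore $p_k(t)\in N^R_K(x_k(t))$.

Again by (P2), every $f(x_k(t),u)$ is tangent to $K$, so $H(x_k(t),p_k(t))\le0$. For almost every $t$, both $\pm\dot x_k(t)$ are tangent to $K$, so $p_k(t)\cdot\dot x_k(t)=0$.

Along a subsequence the controls converge weak-* to some $\mu$, the states and adjoints converge uniformly, and the velocities converge weakly. The limit is an arc $x(\cdot)$ in $K$ ending at $x$, with an adjoint $p(\cdot)$ ending at $p$. Almost everywhere,
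$$0=p(t)\cdot\dot x(t)\le H(x(t),p(t))\le0.$$
So $p(\cdot)$ is a null multiplier, and $H(x,p)=0$ by continuity.

*Step 2: the variations fill a half-space.* Let $\mathcal M$ be the convex set of measurable families $m_t$ of nonnegative measures on $U$ with mass in $[1/2,2]$. Let $e(m)$ be the value at time $0$ of the solution of
$$\dot y=f(y,m_t),\qquad y(-\tau)=x(-\tau).$$
This solution is a reparametrized arc, so $e(m)\in K$ by (P2).

Let $\Phi$ be the transition matrix of the linearization along $x(\cdot)$, and put
$$\Lambda(m)=\int_{-\tau}^0\Phi(0,t)\,f(x(t),m_t-\mu_t)\,dt.$$
The set $Q=\{c\Lambda(m):c\ge0,\ m\in\mathcal M\}$ is a convex cone.

Let $\pi\ne0$ belong to the polar of $Q$, and put $\pi(t)=\Phi(0,t)^\top\pi$. Replace $\mu_t$ by $\lambda\delta_u$ on an arbitrary measurable set of times, for $\lambda\in\{1/2,2\}$ and $u$ in a countable dense subset of $U$. This gives, for almost every $t$ and both values of $\lambda$,
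$$\lambda H(x(t),\pi(t))\le\pi(t)\cdot\dot x(t)\le H(x(t),\pi(t)).$$
So $\pi(\cdot)$ is a null multiplier. By Condition 5, $\pi$ is a positive multiple of $p$. The bipolar theorem gives $\overline Q\supset\{w:p\cdot w\le0\}$, and convexity gives $Q\supset\{w:p\cdot w<0\}$.

*Step 3: proof of (i).* Let $p\cdot w<0$. By Step 2, there are $m^1,\dots,m^n\in\mathcal M$ such that the vectors $\Lambda(m^j)$ form a basis in which $w$ has positive coordinates. Define
$$g(\theta)=e\Big(\mu+\sum_j\theta_j(m^j-\mu)\Big)$$
for $\theta$ near $0\in\mathbb R^n$, allowing signed measures in the differential equation. This map is $C^1$, with $g(0)=x$ and $\partial_jg(0)=\Lambda(m^j)$. It sends small nonnegative $\theta$ into $K$.

By the inverse function theorem,
$$g^{-1}(x+rw')=r\,Dg(0)^{-1}w'+o(r),$$
uniformly for $w'$ near $w$. The right side has positive coordinates for small $r>0$. So $w$ has an open neighborhood $Z$ with $x+rZ\subset K$ for all small $r>0$, and $w\notin T_S(x)$. Hence $-p\in N^R_S(x)$.

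*Step 4: proof of (ii).* Fix an arc $x(\cdot)$ in $S$ on $[0,\tau]$ starting at $x$. Given $0\ne\nu\in N^R_S(x)$, let $q(\cdot)$ solve the adjoint equation with $q(0)=-\nu$.

By (P3), the flow from time $t$ back to time $0$ maps the points of $S$ near $x(t)$ into $S$. Therefore $-q(t)\in N^R_S(x(t))$. Property (P3) also shows that every $-f(x(t),u)$ is tangent to $S$, so $H(x(t),q(t))\le0$. As in Step 1, $q\cdot\dot x=0$ almost everywhere. Thus $q(\cdot)$ is a null multiplier.

The arc does not depend on $\nu$, so Condition 5 implies that $N^R_S(x)$ lies in a ray. By (i), the nontrivial cone $N^L_K(x)$ is a ray. The same holds at every point of $\partial\Omega\cap O$.

A closed set whose limiting normal cone at a boundary point contains no line is, near that point and in suitable coordinates, the epigraph of a Lipschitz function [13, Exercise 9.42], provided the cone is pointed, as a ray is. Here that function has exactly one limiting subgradient at each point. It is therefore $C^1$ [13, Theorem 9.18 and Corollary 9.19]. ∎

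*Proof of Theorem 4.* Lemma 4(ii) gives (a)⇒(c), and (c)⇒(b) is immediate.

Let $x$ be a leak point, with $\nu\in N^P_S(x)$ and $H(x,-\nu)<0$. Then $x\notin\overline C$. Also $x\notin E$, since $H(x,\cdot)\ge0$ on $E$. So $x\in\partial\Omega\cap O$.

Take $0\ne p\in N^L_K(x)$. Lemma 4(i) gives $-p\in N^R_S(x)$ and $H(x,p)=0$. Since $H(x,p)+H(x,-p)\ge0$, the function $H(x,\cdot)$ is nonnegative on the line $\mathbb Rp$. Hence $\nu$ and $p$ are independent, and $x$ is a convex corner. This also proves (b)⇒(a).

The bound on the set of convex corners is a classical covering argument. At a convex corner $x$, approximate two independent regular normals by rational vectors $\nu_1,\nu_2$. We can choose them, a rational $\varepsilon>0$ and an integer $k\geq1$ so that
$$\nu_i\cdot(y-x)\le\varepsilon|y-x|\quad\text{for }y\in S,\ |y-x|<1/k,$$
and $\max_i|\nu_i\cdot w|\ge2\varepsilon|w|$ for all $w$ in the plane $P$ spanned by $\nu_1,\nu_2$.

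If two corners $x,y$ have the same data and $|x-y|<1/k$, then $|\nu_i\cdot(y-x)|\le\varepsilon|y-x|$. The projection of $y-x$ onto $P$ therefore has norm at most $|y-x|/2$. So each of the countably many classes of corners lies locally in a Lipschitz graph over $P^\perp$. ∎

### 7.4 Proof of Proposition 1

The adjoint equation is linear, so it suffices to show that two null multipliers are positively proportional at one time.

(i) For almost every $t$, both multipliers are outer normals to $\operatorname{co}f(x(t),U)$ at $\dot x(t)$. The outer normals there form a ray.

(ii) For almost every $t$, both multipliers are orthogonal to $\dot x(t)$, which is nonzero outside $E$. If they had opposite directions, $H$ would vanish at both $\pm p(t)$. This would force $f(x(t),U)\subset p(t)^\perp$.

(iii) A null multiplier has the form $(a,b(t))$, with $a$ constant, $\dot b=-a$ and $a\cdot v+|b|=0$. The function $b$ vanishes at most once, and the mean control equals $b/|b|$ almost everywhere.

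Given two multipliers $(a_i,b_i)$, choose an interior time $t_0$ at which both $b_i$ are nonzero. They have the same direction near $t_0$, so we may rescale to get $b_1(t_0)=b_2(t_0)$. Put $a=a_1-a_2$. Then $a\cdot v(t_0)=0$.

Near $t_0$, the vector $b_1(t)-b_2(t)=-(t-t_0)a$ is a multiple of $b_1(t)$. If $a\ne0$, then $b_1(t)\in\mathbb Ra$ near $t_0$, and so $a_1\in\mathbb Ra$. This gives $|b_1(t_0)|=-a_1\cdot v(t_0)=0$, a contradiction. Hence $a=0$, and the rescaled multipliers coincide. ∎

### 7.5 Proof of Theorem 5

Add the state $\dot z=-\gamma z$, and take the $C^1$ domain $\hat C=\{z<h(x)\}$ as initial set. The augmented system satisfies Assumptions 1 and 2, and its Hamiltonian at the covector $(p,\eta)$ is $H(x,p)-\gamma z\eta$.

A backward trajectory from $(x,z)$ avoids $\hat C$ exactly when $z\ge\sup_{t\le0}e^{\gamma t}h(x(t))$. Since $h$ is bounded, this supremum is continuous under locally uniform convergence of trajectories. Its minimum over relaxed controls is therefore attained and equals $V_\gamma(x)$. Hence
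$$\hat K=\{z\ge V_\gamma(x)\},\qquad \hat S=\{z\le V_\gamma(x)\}.$$

As $V_\gamma$ is Lipschitz, the nonzero regular normals of $\hat S$ are the positive multiples of $(-\nabla\varphi(x),1)$, where $\varphi\in C^1$ touches $V_\gamma$ from above at $x$. For these normals, the inequality of Lemma 1 is (3). At boundary points with $z=0$, the set $\hat K\subset\{z\ge0\}$ has a nonzero regular normal, so these are not leak points. Thus $V_\gamma$ is a viscosity CBF if and only if $\hat S$ is control invariant.

Suppose that $V_\gamma\in C^1(G)$. Every boundary point of $\hat K$ lies over $G$, on $\partial\hat C$, or on $\{z=0\}$. In each case $\hat K$ has a nonzero regular normal there. Lemma 2 and Theorem 1 show that $\hat S$ is invariant.

Conversely, suppose that $\hat S$ is invariant, and let $\hat O=\{z>\max\{0,h(x)\}\}$. A null multiplier $(p,\eta)$ of an arc in $\hat O$ satisfies
$$p\cdot\dot x=H(x,p)=\gamma z\eta\quad\text{almost everywhere.}$$
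Since $z>0$, the component $p$ is nonzero and determines $\eta$. It is an outer normal to $\operatorname{co}f(x,U)$ at $\dot x$, so it is unique up to a positive factor. Thus Condition 5 holds on $\hat O$.

By Lemma 4(ii), the graph of $V_\gamma$ over $G$ is a $C^1$ hypersurface. It has no vertical tangent because $V_\gamma$ is Lipschitz. Hence $V_\gamma\in C^1(G)$. ∎
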